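# A SHORT PROOF THAT GAUSSIAN APPROXIMATION FAILS FOR MAXIMA OF SELF-NORMALIZED SUMS

Claude

*Autonomous unpublished manuscript*

Wu (2026) showed that the Kolmogorov distance between a maximum of self-normalized sums and its Gaussian counterpart can tend to one, even for a fixed population with bounded marginal moments of all orders and $\log p=O((\log n)^3)$. We prove this directly for a one-factor model with iid lognormal noise. The proof finds one column close to a multiple of a prescribed zero-one vector and applies the triangle inequality. It uses no triangular array, occupancy asymptotics or block construction. The same inequality recovers the exact limits for Wu's two arrays. A change of noise law extends the failure to every superpolynomial dimension.

*MSC2020 subject classifications.* Primary 60F05; secondary 62E20.

*Keywords and phrases.* Self-normalized sums, Gaussian approximation, factor model, lognormal noise.

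**1. Introduction.** Consider an $n\times p$ data matrix, $p=p_n$, whose rows are iid and centered and whose covariance matrix $R_n$ has unit diagonal. For nonzero $x\in\mathbb R^n$, put $u(x)=\sum_i x_i/\|x\|$, where $\|\cdot\|$ is the Euclidean norm. The self-normalized sum $U_{nj}$ is the value of $u$ at column $j$. With $Z_n\sim N(0,R_n)$, define

$$M_n=\max_{j\le p}U_{nj},\quad M_n^{\rm abs}=\max_{j\le p}|U_{nj}|,\quad H_n=\max_{j\le p}Z_{nj},\quad H_n^{\rm abs}=\max_{j\le p}|Z_{nj}|.$$

The Studentized maxima are formed in the same way from the Student statistics, which satisfy the classical identity (Efron (1969))

$$t_{nj}=U_{nj}\Big(\frac{n-1}{n-U_{nj}^2}\Big)^{1/2}.\tag{1.1}$$

Qiu, Chen and Shao (2025, Remark 2.4) conjectured that bounded marginal moments of order $2+\tau$, $0<\tau\le1$, imply

$$\frac{\mathbb P(M_n>x)}{\mathbb P(H_n>x)}\to1,\qquad \frac{\mathbb P(M_n^{\rm abs}>x)}{\mathbb P(H_n^{\rm abs}>x)}\to1,\qquad 0\le x=o(n^{\tau/(4+2\tau)}),\tag{1.2}$$

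whatever $p_n$ and $R_n$ may be. Wu (2026) disproved this. His Theorem 3.1 gives a counterexample in polynomial dimension. His Theorem 3.2 gives a triangular array with all marginal moments bounded for which the Kolmogorov distances satisfy

$$d_{\rm K}(M_n,H_n)\to1,\qquad d_{\rm K}(M_n^{\rm abs},H_n^{\rm abs})\to1.\tag{1.3}$$

His Theorem 4.1 concatenates these arrays to obtain (1.3) for a fixed population. Wu, Guo and Zhou (2026, Example 2.3) later gave another counterexample to (1.2), at thresholds where both tails vanish, so that it does not yield (1.3). Su and Zhao (2026) determined the worst-case error over rectangles up to constants, allowing the row law to vary with $n$. Chernozhukov and Chetverikov (2026) proved (1.2) when the pairwise correlations stay away from one.

The mechanism we use is Wu's. A dominant common factor keeps the Gaussian maximum tight, while a column with $k$ large and nearly equal entries has self-normalized sum close to $\sqrt k$. Our simplification is that these entries need not be built into the model. The lognormal law already has enough mass at every height, so the height can be chosen in the proof, after $n$ is given. We may even prescribe the rows in which the large entries occur.

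Section 2 introduces the model and two short lemmas. Section 3 proves Wu's fixed-population theorem and then, separately, his two theorems on arrays. Section 4 lowers the dimension, and Section 5 compares the proofs. Throughout, $L=\log n$ and $G,G_0,G_1,\ldots$ are iid standard normals. Every column below has a density on $\mathbb R^n$, so all statistics are defined almost surely.

**2. A lognormal factor model.** Let $\xi$ be $e^G$, standardized to mean zero and variance one. Take standard normals $Y_i$ and copies $\xi_{ij}$ of $\xi$, all independent, and set

$$X_{ij}=\frac{\sqrt{\log j}\,Y_i+\xi_{ij}}{\sqrt{1+\log j}},\qquad Z_j=\frac{\sqrt{\log j}\,G_0+G_j}{\sqrt{1+\log j}},\qquad i,j\ge1.\tag{2.1}$$

The rows $(X_{ij})_{j\ge1}$ are iid, their law does not involve $n$, and the Gaussian sequence $(Z_j)$ has the same covariance. Logarithmic damping of independent coordinates is a familiar device from the central limit theory of the sequence space $c_0$; see Ledoux and Talagrand (1991, Chapter 10).

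LEMMA 2.1 (Perturbed indicators). *Let $b\in\{0,1\}^n$ have $K\ge1$ ones. If $w\in\mathbb R^n$ satisfies $\max\{|\sum_iw_i|,\|w\|\}\le\delta\le1/2$, then*

$$|u(b+w)-\sqrt K|\le4\delta.$$

PROOF. By the triangle inequality, $b+w$ has sum $K+\alpha$ and norm $\sqrt K+\beta$ with $|\alpha|,|\beta|\le\delta$. Hence

$$|u(b+w)-\sqrt K|=\frac{|\alpha-\beta\sqrt K|}{\sqrt K+\beta}\le\frac{2\delta\sqrt K}{\sqrt K/2}=4\delta.\qquad\square$$

LEMMA 2.2 (Gaussian envelope). *The variable $\Gamma=\sup_{j\ge1}|G_j|/\sqrt{1+\log j}$ is almost surely finite.*

PROOF. For $x\ge2$, the union bound gives $\mathbb P(\Gamma>x)\le2\sum_{j\ge1}(ej)^{-x^2/2}\le4e^{-x^2/2}$. $\square$

**3. The counterexamples.**

3.1. *A fixed population.* The following statement contains Theorem 4.1 of Wu (2026).

THEOREM 3.1. *The coordinates $X_{ij}$ in (2.1) have mean zero and variance one, $\sup_j\mathbb E|X_{ij}|^r<\infty$ for every $r>0$, and every finite covariance matrix is positive definite. For $n$ observations of the first $p=\lceil\exp(3L^3)\rceil$ coordinates,*

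$$\boxed{d_{\rm K}(M_n,H_n)\to1,\qquad d_{\rm K}(M_n^{\rm abs},H_n^{\rm abs})\to1.}$$

*With $k=\lfloor L\rfloor$, both ratios in (1.2) tend to infinity at $x=\sqrt k/2$. These conclusions also hold for the Studentized maxima.*

PROOF. The means and variances are immediate, and $|X_{ij}|\le|Y_i|+|\xi_{ij}|$ bounds the moments. Each finite covariance matrix is a positive semidefinite matrix plus a positive diagonal matrix. For every $n$,

$$H_n\le H_n^{\rm abs}\le|G_0|+\Gamma<\infty\quad\text{almost surely}.\tag{3.1}$$

It remains to find one column with a large self-normalized sum. The density of $\xi$ is $\exp\{-(\frac12+o(1))(\log x)^2\}$ as $x\to\infty$. Thus $\rho_n:=\mathbb P(|\xi-n^2|\le1)=\exp\{-(2+o(1))L^2\}$, and

$$p\rho_n^k\to\infty.\tag{3.2}$$

Let $b\in\{0,1\}^n$ consist of $k$ ones followed by zeros. Call column $j$ *good* if

$$\sum_{i\le n}|\xi_{ij}-n^2b_i|\le3n.$$

The first $k$ terms are all at most one with probability $\rho_n^k$. Independently, the other terms sum to at most $2n$ with probability at least $1/2$, by Markov's inequality and $\mathbb E|\xi|\le1$. The noise columns are independent, so some $j\le p$ is good with probability at least $1-\exp(-p\rho_n^k/2)\to1$.

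A good column of $(X_{ij})$ is a positive multiple of $b+w$, where $n^2w_i=\sqrt{\log j}\,Y_i+\xi_{ij}-n^2b_i$. Therefore

$$\sum_{i\le n}|w_i|\le\delta_n:=\frac3n+\frac{\sqrt{\log p}}{n^2}\sum_{i\le n}|Y_i|,\qquad \mathbb E\delta_n\le\frac{3+\sqrt{\log p}}n\to0.\tag{3.3}$$

By Lemma 2.1, $M_n\ge\sqrt k-4\delta_n$ with probability tending to one. The other three data maxima obey the same bound, because (1.1) gives $t_{nj}\ge U_{nj}$ whenever $U_{nj}\ge1$. At $x=\sqrt k/2\to\infty$, the upper tails of all four data maxima thus tend to one. The Gaussian upper tails tend to zero by (3.1). $\square$

3.2. *Exact limits for Bernoulli arrays.* Theorem 3.1 completes the disproof of (1.2) and the proof of (1.3). Wu also identified the limits of the maxima for the arrays

$$X_{nij}=\frac{Y_i+n(B_{nij}-q)}{\sqrt{1+v}},\qquad v=n^2q(1-q),\tag{3.4}$$

where the $B_{nij}$ are iid Bernoulli$(q)$ variables independent of the $Y_i$. We recover those limits from the same two lemmas. The rows are centered, with positive definite correlation matrix $(\mathbf 1\mathbf 1'+vI)/(1+v)$. Put $\lambda=nq$. Both parameter choices below satisfy $p\to\infty$ and $n^2q\log p\to0$, which has the following consequences.

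First, we may take $Z_{nj}=(G_0+\sqrt v\,G_j)/\sqrt{1+v}$. Since $\max_{j\le p}\sqrt v\,|G_j|\le\Gamma\sqrt{v(1+\log p)}\to0$,

$$H_n\Rightarrow G,\qquad H_n^{\rm abs}\Rightarrow|G|.\tag{3.5}$$

Second, column $j$ is a positive multiple of $(B_{nij})_{i\le n}+w$, where $w_i=Y_i/n-q$ does not depend on $j$. Here $\sqrt n\sum_iw_i\sim N(-n^{3/2}q,1)$, and $\sqrt n\,\|w\|\to_{\mathbb P}1$ by the law of large numbers. Writing $K_j=\sum_iB_{nij}$ and applying Lemma 2.1, we obtain

$$\max_{j:K_j\ge1}\big|U_{nj}-\sqrt{K_j}\big|\to_{\mathbb P}0,\qquad U_{nj}=u(w)\ \text{ if }K_j=0,\qquad u(w)\Rightarrow G.\tag{3.6}$$

So only $K^*=\max_jK_j$ remains to be located. For $1\le m\le n$, inspection of the first $m$ rows and a union bound give, respectively,

$$\mathbb P(K^*<m)\le\exp(-pq^m),\qquad \mathbb P(K^*\ge m)\le p\lambda^m/m!.\tag{3.7}$$

THEOREM 3.2 (Wu (2026), Theorem 3.2). *For $n\ge3$, take $q=e^{-L^2}$, $k=\lfloor L\rfloor$ and $p=\lceil k!\,\lambda^{-k-1/2}\rceil$ in (3.4). Then $\log p\sim L^3$. For every $r>0$, the common marginal moment $\mathbb E|X_{nij}|^r$ is bounded in $n$ and tends to $\mathbb E|G|^r$. Moreover, (3.5) holds and*

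$$M_n-\sqrt k\to_{\mathbb P}0,\qquad M_n^{\rm abs}-\sqrt k\to_{\mathbb P}0.\tag{3.8}$$

*Hence (1.3) holds, and both ratios in (1.2) tend to infinity at $x=\sqrt k/2$. The same is true of the Studentized maxima.*

PROOF. We have $\log p=(k+\frac12)(L^2-L)+O(L^2)\sim L^3$, so $n^2q\log p\to0$. For $r\ge1$,

$$\mathbb E|n(B_{nij}-q)|^r\le n^r\,\mathbb E|B_{nij}-q|\le2n^rq,\tag{3.9}$$

which tends to zero. Thus $X_{n11}\Rightarrow G$ with all moments bounded, and the moments converge by uniform integrability.

Since $n^{-k}\ge q$ and $p\le2k!\,\lambda^{-k-1/2}$,

$$pq^{k-1}\ge\frac{n^{-k}}q\,\lambda^{-1/2}\ge\lambda^{-1/2}\to\infty,\qquad \frac{p\lambda^{k+1}}{(k+1)!}\le\lambda^{1/2}\to0.$$

By (3.7), $K^*\in\{k-1,k\}$ with probability tending to one. We need not decide between these values, because $\sqrt k-\sqrt{k-1}\to0$. As $u(w)$ is tight, (3.6) proves (3.8). Comparing with (3.5) at $x=\sqrt k/2$ gives (1.3) and the divergence of the ratios. Finally, (1.1) and $|\sqrt s-1|\le|s-1|$ give

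$$\max_j|t_{nj}-U_{nj}|\le\max_j\frac{|U_{nj}|\,|U_{nj}^2-1|}{n-U_{nj}^2}\to_{\mathbb P}0,\tag{3.10}$$

since $M_n^{\rm abs}=O_{\mathbb P}(\sqrt L)$. $\square$

THEOREM 3.3 (Wu (2026), Theorem 3.1). *For $a>2$ and $n\ge2$, take $p=\lceil n^a\rceil$ and $q=1/p$ in (3.4). Then $\mathbb E|X_{nij}|^a\le2^{a-1}(\mathbb E|G|^a+2)$, (3.5) holds, and*

$$M_n\Rightarrow\max\{G,1\},\qquad M_n^{\rm abs}\Rightarrow\max\{|G|,1\}.$$

*The two distances in (1.3) have lower limits at least $\Phi(1)$ and $2\Phi(1)-1$, respectively, where $\Phi$ is the standard normal distribution function. The same is true of the Studentized maxima.*

PROOF. Clearly $n^2q\log p\to0$. The moment bound follows from convexity and (3.9) with $r=a$. Also,

$$\mathbb P(K^*=0)=(1-q)^{np}\le e^{-n},\qquad \mathbb P(K^*\ge2)\le n^2q,\qquad \mathbb P(K_1\ge1)\le nq.$$

With probability tending to one, the set of values of the $K_j$ is therefore $\{0,1\}$. The limits now follow from (3.6), and (3.10) applies again. For the distances, compare the distribution functions at $x\in(0,1)$ and let $x\uparrow1$. $\square$

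**4. Every superpolynomial dimension.** In Theorem 3.1, the shape of the noise density entered only through (3.2). Heavier noise therefore allows fewer coordinates.

THEOREM 4.1. *Let $p_n$ be integers with $\log p_n/\log n\to\infty$. There is a law for $\xi$ with a density, mean zero, variance one and all moments finite such that the first $p_n$ coordinates of the fixed population (2.1) satisfy (1.3) and its Studentized version.*

PROOF. Additional coordinates can only increase the data maxima, and (3.1) holds in every dimension. It therefore suffices to show that the data maxima diverge when $p_n\le\lceil\exp(L^3)\rceil$. Set

$$k_n=\Big\lfloor\tfrac12\sqrt{\log p_n/\log n}\Big\rfloor\to\infty,$$

and choose $m_0\ge2$ with $\sigma^2:=2\sum_{m\ge m_0}m^{4-k_m}<1$. Let $N$ take each of the values $\pm m^2$, $m\ge m_0$, with probability $m^{-k_m}$, and let it be zero otherwise. Define $\xi=N+\sqrt{1-\sigma^2}\,G$, with $G$ independent of $N$.

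This variable is standardized, and all its moments are finite because $k_m\to\infty$. For large $n$, we have $\rho_n\ge n^{-k_n}/2\ge n^{-2k_n}$, whence

$$p_n\rho_n^{k_n}\ge p_n\,n^{-2k_n^2}\ge\sqrt{p_n}\to\infty.$$

This is (3.2) with $k=k_n\le n$. The rest of the proof of Theorem 3.1 is unchanged. $\square$

The growth condition cannot be weakened. Su and Zhao (2026, Theorem 2.1 and (2.8)) show that, under bounded marginal moments of order $r>2$ and arbitrary correlations, the approximation error over rectangles is $O((p/n^{(r-2)/2})^{1/r})$. When all marginal moments are bounded, the error thus vanishes along any subsequence on which $\log p_n/\log n$ is bounded. None of the proofs above uses their result.

**5. Comparison and scope.** Wu reaches a fixed population in four steps. He tunes a Bernoulli array so that its moments are bounded and its largest column count is exactly $k$. He then expands the self-normalized ratio uniformly over the columns. Next he concatenates one array for each sample size. Finally, he controls the Gaussian maxima across the resulting blocks.

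Theorem 3.1 has one noise law, so there is no array to tune or concatenate, and the moment and Gaussian bounds can be read off (2.1). The data maximum is handled by the probability of a single prescribed pattern and Lemma 2.1. This gives only a lower bound on $M_n$, which is all that (1.3) requires.

For the exact limits, Section 3.2 keeps Wu's arrays, his Gaussian representation and his union bound, and replaces his two main estimates. The expansion of the ratio gives way to Lemma 2.1, whose error bound involves neither $K$ nor $\max_i|Y_i|$. The binomial asymptotics are avoided because an uncertainty of one in $K^*$ disappears under the square root.

In (2.1), the correlation between two coordinates tends to one as both indices grow. The example is therefore consistent with the theorems of Qiu, Chen and Shao (2025) and of Chernozhukov and Chetverikov (2026) that assume a correlation gap.
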